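# Regression With Random Projections by Gaussian Integration

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the excess risk bounds of Maillard and Munos (2012) for least squares regression on $P$ Gaussian random features, in both deterministic and random design. It rests on two elementary lemmas. The first controls both the approximation error and the noise. The second passes from the empirical norm to the true risk by comparing the Gram determinant of the sample with those of its subsamples. The proof uses no Johnson-Lindenstrauss lemma, chaining, covering number or uniform deviation theorem. It also gives explicit constants and removes every factor $\log N$ from the two bounds, where $N$ is the sample size.

**Keywords:** regression, random projections, truncated least squares, Gram determinants

## 1. Introduction

We observe $N$ pairs $(x_n,y_n)\in\mathcal X\times\mathbb R$ and want to estimate a target function $f^\star$. In *deterministic design*, the points $x_n$ are fixed and the $y_n$ are independent with means $f^\star(x_n)$. In *random design*, the pairs are independent copies of a pair $(X,Y)$ with $\mathbb E(Y|X)=f^\star(X)$, and $\mathcal P_{\mathcal X}$ denotes the law of $X$. For a probability measure $\mu$ on $\mathcal X$, we write

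$$\|f\|_\mu^2\stackrel{\text{def}}{=}\int f^2\,d\mu,\qquad \|f\|_N^2\stackrel{\text{def}}{=}\frac1N\sum_{n=1}^N f(x_n)^2 .$$

In random design, the risk $R(f)\stackrel{\text{def}}{=}\mathbb E(Y-f(X))^2$ satisfies $R(f)-R(f^\star)=\|f-f^\star\|^2_{\mathcal P_{\mathcal X}}$.

**Features and target.** We are given measurable initial features $\varphi(x)=(\varphi_i(x))_{i\geqslant1}\in\ell_2$ with $\sup_x\|\varphi(x)\|<\infty$. The target is assumed to be $f^\star(x)=\langle\alpha^\star,\varphi(x)\rangle$ for some $\alpha^\star\in\ell_2$.

**Motivation.** Maillard and Munos (2012) showed that least squares on about $\sqrt N$ random combinations of the initial features has excess risk of order $N^{-1/2}$, up to logarithms, with high probability and for any design. Their main result is their Theorem 1 (restated as Theorem 21), together with its random design version, Theorem 22. Their proof bounds three error terms with three different tools, one of which is imported from empirical process theory. We keep their estimator and their decomposition, and bound all three terms by Gaussian integrals.

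**Outline of the paper.** Section 2 recalls the method and states the deterministic design bound. Section 3 presents the two lemmas. Section 4 reviews known results and states the approximation and random design bounds. Section 5 compares the proof with earlier ones and credits the ideas it borrows. All proofs are in Appendix A.

## 2. Summary of the Method and of the Result

Let $(A_{p,i})_{p\leqslant P,\,i\geqslant1}$ be i.i.d. $\mathcal N(0,1/P)$ variables, independent of the data. The random features and their span are

$$\psi_p\stackrel{\text{def}}{=}\sum_{i\geqslant1}A_{p,i}\varphi_i,\qquad \mathcal G_P\stackrel{\text{def}}{=}\Big\{g_\beta=\sum_{p=1}^P\beta_p\psi_p\ ;\ \beta\in\mathbb R^P\Big\}.$$

The least squares estimate is $g_{\widehat\beta}$ with $\widehat\beta=\Psi^\dagger y$, where $y=(y_n)_{n\leqslant N}$ and $\Psi^\dagger$ is the pseudo-inverse of the $N\times P$ matrix $\Psi=(\psi_p(x_n))_{n,p}$.

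**Theorem 1 (Deterministic design)** *Assume that $|y_n|\leqslant B_1$ for all $n$. For all $N,P\geqslant1$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over the responses and the features,*

$$\|g_{\widehat\beta}-f^\star\|_N^2\leqslant\frac{10\log(4/\delta)}{P}\,\|\alpha^\star\|^2\,\frac1N\sum_{n=1}^N\|\varphi(x_n)\|^2+6B_1^2\,\frac{P+\log(2/\delta)}{N}.$$

### 2.1 Comments

- Theorem 1 of Maillard and Munos (2012) has $12\log(8N/\delta)$ in place of $10\log(4/\delta)$, and an unspecified numerical constant in place of $6$. It therefore follows from the statement above.
- Their Theorem 22 follows in the same way from Theorem 5 in Section 4.4.

## 3. Two Gaussian Integrals

### 3.1 Projections of a Vector With Independent Entries

The first lemma is a version of a moment bound of Hsu et al. (2012). Its hypothesis involves only the absolute values $|W_i|$, which is what allows us to use it twice.

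**Lemma 2** *Let $s>0$, and let $W=(W_1,\dots,W_k)$ have independent entries with $\mathbb E\cosh(\lambda W_i)\leqslant e^{\lambda^2s^2/2}$ for all $\lambda\in\mathbb R$. If $\Pi$ is an orthogonal projection of rank $r$ in $\mathbb R^k$, then*

$$\mathbb E\exp\Big(\frac{\|\Pi(W-\mathbb EW)\|^2}{6s^2}\Big)\leqslant3^{r/2}.$$

### 3.2 A Lower Bound for Empirical Quadratic Forms

The second lemma is the main new ingredient. It says that an empirical second moment controls a bounded version of the true second moment, in all directions at once.

**Lemma 3** *Let $v,v_1,\dots,v_N$ be i.i.d. vectors in $\mathbb R^d$ with an arbitrary law, and let $L(\theta)\stackrel{\text{def}}{=}\mathbb E\big(1-e^{-\langle\theta,v\rangle^2}\big)$. Then*

$$\mathbb E\sup_{\theta\in\mathbb R^d}\exp\Big(\frac N4L(\theta)-\sum_{n=1}^N\langle\theta,v_n\rangle^2\Big)\leqslant4^d .$$

**Some intuition.** The quantity $\exp(-\sum_n\langle\theta,v_n\rangle^2)$ can be read in two ways. For fixed $\theta$, it is a product of independent variables of mean $1-L(\theta)$. For a fixed sample, it is a Gaussian function of $\theta$, whose integral is given by a Gram determinant. We use the first reading for a random half of the sample and the second for the other half. Halving the sample divides the determinant by only $2^d$ on average, so the cost does not depend on $N$.

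## 4. Regression in the Random Subspace

### 4.1 Definition of the Random Features

For each $x$, the series defining $\psi_p(x)$ has independent centered Gaussian terms with summable variances, so it converges almost surely and in $L_2$. We set it to $0$ where it diverges, which makes it jointly measurable in $(A,x)$. The same applies to $Z_p\stackrel{\text{def}}{=}\sum_iA_{p,i}\alpha_i^\star$. For each $x$, the $P$ pairs $(Z_p,\psi_p(x))$ are then independent centered Gaussian vectors with

$$\mathbb EZ_p^2=\frac{\|\alpha^\star\|^2}{P},\qquad\mathbb E\psi_p(x)^2=\frac{\|\varphi(x)\|^2}{P},\qquad\mathbb E\,Z_p\psi_p(x)=\frac{f^\star(x)}{P}.\tag{1}$$

We need nothing else about the random features.

### 4.2 Review of Known Results

**Deterministic design.** Kabán (2014) removed the factor $\log N$ by a moment computation, later refined by Thanei et al. (2017). These bounds hold in expectation, so Markov's inequality gives them a dependence $1/\delta$ instead of $\log(1/\delta)$. Slawski (2017) obtained bounds that adapt to the spectrum of the design, under Johnson-Lindenstrauss and restricted isometry conditions.

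**Random design.** The classical analysis of truncated least squares (Györfi et al., 2002, Theorems 11.2 and 11.3) uses symmetrization and covering numbers, and loses a factor $\log N$. Recent relative deviation inequalities, such as that of Portier (2026), still require a shattering bound for the class. Mourtada et al. (2021) removed the logarithm in expectation by a short leave-one-out argument. They also showed that their exact oracle inequality fails with constant probability for this estimator. It thus does not supply the deviation bound needed here, in which a constant factor in front of the approximation error is allowed.

### 4.3 Approximation Error of the Random Subspace

A single statement covers the empirical and the true distribution of the inputs.

**Theorem 4 (Approximation error)** *Let $\mu$ be a fixed probability measure on $\mathcal X$. For all $P\geqslant1$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over the features,*

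$$\inf_{g\in\mathcal G_P}\|g-f^\star\|_\mu^2\leqslant\frac{10\log(2/\delta)}{P}\,\|\alpha^\star\|^2\int\|\varphi(x)\|^2\,d\mu(x).$$

Maillard and Munos (2012, Theorems 19 and 20) approximate $f^\star$ by $\sum_pZ_p\psi_p$, whose terms are products of Gaussian variables. We use a multiple of $\sum_p\operatorname{sign}(Z_p)\psi_p$. Each term now has the absolute value of a Gaussian variable, so Lemma 2 applies. This function appears only in the proof, and the estimator is unchanged.

### 4.4 Excess Risk With Random Design

Let $T_B(u)\stackrel{\text{def}}{=}\max\{-B,\min\{u,B\}\}$ be the truncation at level $B>0$.

**Theorem 5 (Random design)** *Assume that $|Y|\leqslant B_1$ and $\sup_x|f^\star(x)|\leqslant B$. For all $N,P\geqslant1$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over the sample and the features,*

$$R(T_B(g_{\widehat\beta}))-R(f^\star)\leqslant\frac{80\log(6/\delta)}{P}\,\|\alpha^\star\|^2\sup_x\|\varphi(x)\|^2+(48B_1^2+96B^2)\,\frac{P+\log(3/\delta)}{N}.$$

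The hypotheses are assumptions $(N_1)$ and $(N_2)$ of Maillard and Munos (2012). The second is printed there without the absolute value, but is used in the two-sided form. Their Theorem 22 bounds the same quantity, when $N\log N\geqslant4/P$, by

$$\kappa\Big[\frac{\log(12N/\delta)}{P}\|\alpha^\star\|^2\sup_x\|\varphi(x)\|^2+\max\{B_1^2,B^2\}\frac{P+P\log N+\log(3/\delta)}{N}\Big].$$

It follows from Theorem 5 with $\kappa=144$.

**Example:** Suppose that $B=B_1$ and $\|\alpha^\star\|\sup_x\|\varphi(x)\|\leqslant M$ for some $M>0$. The choice $P=\lceil(M/B)\sqrt{N\log(6/\delta)}\rceil$ gives an excess risk of order at most

$$BM\sqrt{\frac{\log(6/\delta)}{N}}+B^2\,\frac{\log(6/\delta)}{N}.$$

## 5. Discussion

### 5.1 Comparison With Earlier Proofs

| Term | Maillard and Munos (2012) | This paper |
|---|---|---|
| Approximation | Johnson-Lindenstrauss lemma, polarization, union bound over the design, limit in the dimension | Lemma 2 with rank $1$, then Jensen's inequality |
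| Noise | Packing numbers and chaining | Lemma 2 with rank at most $P$ |
| Empirical norm to true risk | Theorem 11.2 of Györfi et al. (2002) and a covering bound for truncated linear spaces | Lemma 3 |

The inequality of Hsu et al. (2012) already shortens the second row, and we claim no novelty there. The gain is in the other two rows. The first no longer needs a tool of its own. The third relied on two substantial external results, and is now a direct computation. We know of no earlier proof of the random design bound that avoids uniform deviation theory, and of no earlier statement of Lemma 3.

### 5.2 Other Related Work

The proof of Lemma 2 by an auxiliary Gaussian vector, and its application to the noise in fixed design, follow Hsu et al. (2012). At each point $x$, our approximating function is the one-bit inner product estimator of Zandieh et al. (2024), who prove that it is unbiased and analyze it with Bernstein's inequality and a union bound. The identity behind its unbiasedness is familiar in one-bit compressed sensing (Plan and Vershynin, 2013).

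The proof of Lemma 3 draws on three sources. Comparing a sample with its subsamples is the device behind the exponential decay lemmas of computational geometry (Clarkson and Shor, 1989; Chazelle and Friedman, 1990). The determinant identity in Step 1 is a form of the Cauchy-Binet formula that normalizes volume sampling (see Dereziński and Warmuth, 2018). Step 3 is a PAC-Bayesian shift of a Gaussian measure, in the spirit of Audibert and Catoni (2011), Oliveira (2016) and Mourtada (2022). Those three works assume moment or small-ball conditions on the design. We avoid such conditions by using the bounded quantity $L$ and letting the sample define the Gaussian measure.

## Appendix A. Proofs

### A.1 Proof of Lemma 2

**Proof** By Jensen's inequality and $ab\leqslant\big(\frac{a+b}2\big)^2$,

$$\mathbb Ee^{\lambda(W_i-\mathbb EW_i)}\leqslant\mathbb Ee^{\lambda W_i}\;\mathbb Ee^{-\lambda W_i}\leqslant\big(\mathbb E\cosh(\lambda W_i)\big)^2\leqslant e^{\lambda^2s^2}.$$

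Let $G$ be a standard Gaussian vector in the range of $\Pi$, independent of $W$. Integrating the second expression below first in $G$, or first in $W$, gives

$$\mathbb E\exp\Big(\frac{\|\Pi(W-\mathbb EW)\|^2}{6s^2}\Big)=\mathbb E\exp\Big(\frac{\langle G,W-\mathbb EW\rangle}{\sqrt3\,s}\Big)\leqslant\mathbb Ee^{\|G\|^2/3}=3^{r/2}.\qquad\blacksquare$$

### A.2 Proof of Lemma 3

**Proof** Fix $\varepsilon>0$. For $S\subset\{1,\dots,N\}$, define

$$H_S=\varepsilon I+\sum_{n\in S}v_nv_n^T,\qquad D_S=\det H_S,\qquad\gamma_S(\theta)=\pi^{-d/2}\sqrt{D_S}\;e^{-\theta^TH_S\theta}.$$

Each $\gamma_S$ is a centered Gaussian probability density on $\mathbb R^d$. We drop the subscript when $S=\{1,\dots,N\}$.

*Step 1. Subsampling the determinant.* Let $t>0$ and $q=1/(1+t)$. The determinant of $\varepsilon I+\sum_nb_nv_nv_n^T$ is affine in each $b_n$, because $v_nv_n^T$ has rank at most one. Averaging it over independent Bernoulli variables $b_n$ of mean $q$ therefore gives

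$$(1+t)^{-N}\sum_St^{N-|S|}D_S=\det\Big(\varepsilon I+q\sum_{n=1}^Nv_nv_n^T\Big)\geqslant q^dD .$$

Since $H_S\preceq H$, we have $D_S\leqslant\sqrt{D_SD}$, and so

$$\sum_St^{N-|S|}\sqrt{D_S}\geqslant(1+t)^{N-d}\sqrt D .$$

Now fix $\theta$ and take $t=e^{L(\theta)}\in[1,e]$. Using $2\sqrt t\leqslant1+t\leqslant4$, we obtain

$$e^{NL(\theta)/2}\sqrt D\leqslant4^d\,2^{-N}\sum_Se^{(N-|S|)L(\theta)}\sqrt{D_S}.\tag{2}$$

*Step 2. Integrating.* Multiplying (2) by $\pi^{-d/2}e^{-\theta^TH\theta}$ gives

$$e^{NL(\theta)/2}\gamma(\theta)\leqslant4^d\,2^{-N}\sum_S\gamma_S(\theta)\prod_{n\notin S}e^{L(\theta)-\langle\theta,v_n\rangle^2}.$$

The factors indexed by $n\notin S$ are independent of each other and of $\gamma_S(\theta)$. Each has mean $e^{L(\theta)}(1-L(\theta))\leqslant1$. Hence $J\stackrel{\text{def}}{=}\int e^{NL(\theta)/2}\gamma(\theta)\,d\theta$ satisfies, by Tonelli's theorem,

$$\mathbb EJ\leqslant4^d\,2^{-N}\sum_S\mathbb E\int\gamma_S(\theta)\,d\theta=4^d.\tag{3}$$

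*Step 3. Shifting.* For all $\theta,\zeta$ and $v$, one of the two numbers $|\langle\theta\pm\zeta,v\rangle|$ is at least $|\langle\theta,v\rangle|$. Thus $L(\theta+\zeta)+L(\theta-\zeta)\geqslant L(\theta)$. As $\gamma$ is even, this yields $\int L(\theta+\zeta)\gamma(\zeta)\,d\zeta\geqslant L(\theta)/2$. For every $\theta$, a translation of the integration variable and Jensen's inequality now give

$$J=\int\exp\Big(\frac N2L(\theta+\zeta)-\theta^TH\theta-2\theta^TH\zeta\Big)\gamma(\zeta)\,d\zeta\geqslant\exp\Big(\frac N4L(\theta)-\theta^TH\theta\Big).$$

Take the supremum over $\theta$, which is measurable by continuity, and apply (3). Since $\theta^TH\theta=\varepsilon\|\theta\|^2+\sum_n\langle\theta,v_n\rangle^2$, the lemma follows by monotone convergence as $\varepsilon\downarrow0$. $\blacksquare$

### A.3 Proof of Theorem 4

**Proof** Let $\sigma^2(x)=3\pi\|\alpha^\star\|^2\|\varphi(x)\|^2/P$ and $V=\int\sigma^2d\mu$. If $V=0$, then $f^\star=0$ $\mu$-almost everywhere and $g=0$ suffices. Otherwise, define

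$$W_p(x)=\operatorname{sign}(Z_p)\,\psi_p(x),\qquad g=\|\alpha^\star\|\sqrt{\frac{\pi}{2P}}\;\sum_{p=1}^PW_p\ \in\mathcal G_P .$$

*Step 1. A single point.* By (1), we have $\mathbb E(\psi_p(x)|Z_p)=f^\star(x)Z_p/\|\alpha^\star\|^2$ and $\mathbb E|Z_p|=\|\alpha^\star\|\sqrt{2/(\pi P)}$. It follows that $\mathbb Eg(x)=f^\star(x)$. If $\Pi$ is the projection of $\mathbb R^P$ onto the constant vectors, then

$$(g(x)-f^\star(x))^2=\frac\pi2\,\|\alpha^\star\|^2\,\big\|\Pi\big(W(x)-\mathbb EW(x)\big)\big\|^2 .$$

Since $|W_p(x)|=|\psi_p(x)|$, Lemma 2 applies with $s^2=\|\varphi(x)\|^2/P$ and $r=1$, provided that $\varphi(x)\neq0$. It gives

$$\mathbb E\exp\Big(\frac{(g(x)-f^\star(x))^2}{\sigma^2(x)}\Big)\leqslant\sqrt3 .$$

*Step 2. Averaging over the points.* Where $\varphi(x)=0$, we have $g(x)=f^\star(x)=0$. Jensen's inequality for the probability measure $d\nu=\sigma^2d\mu/V$ thus gives

$$\mathbb E\exp\Big(\frac{\|g-f^\star\|_\mu^2}{V}\Big)=\mathbb E\exp\Big(\int\frac{(g-f^\star)^2}{\sigma^2}\,d\nu\Big)\leqslant\int\mathbb E\exp\Big(\frac{(g-f^\star)^2}{\sigma^2}\Big)d\nu\leqslant\sqrt3 .$$

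By Markov's inequality, $\|g-f^\star\|_\mu^2\leqslant V\log(\sqrt3/\delta)$ with probability at least $1-\delta$. It remains to note that $3\pi<10$ and $\sqrt3<2$. $\blacksquare$

### A.4 Proof of Theorem 1

**Proof** Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the range of $\Psi$. The values of $g_{\widehat\beta}$ at the design points form the vector $\Pi y$, and those of $f^\star$ form $\mathbb Ey$. By Pythagoras' theorem,

$$\|g_{\widehat\beta}-f^\star\|_N^2=\inf_{g\in\mathcal G_P}\|g-f^\star\|_N^2+\frac1N\|\Pi(y-\mathbb Ey)\|^2 .$$

Bound the first term by Theorem 4 at level $\delta/2$, with $\mu$ the empirical measure of the design. For the second term, condition on $A$ and apply Lemma 2 with $W=y$, $s=B_1$ and $r\leqslant P$. By Markov's inequality, with probability at least $1-\delta/2$,

$$\|\Pi(y-\mathbb Ey)\|^2\leqslant6B_1^2\Big(\frac P2\log3+\log\frac2\delta\Big)\leqslant6B_1^2\Big(P+\log\frac2\delta\Big).$$

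Both bounds hold together with probability at least $1-\delta$. $\blacksquare$

### A.5 Proof of Theorem 5

**Proof** Condition on $A$, and apply Lemma 3 with $d=P+1$ to

$$v=\frac1{2B}\big(f^\star(X),\psi_1(X),\dots,\psi_P(X)\big)$$

and to its copies $v_n$ at the points $x_n$. For $\theta=(-1,\beta)$, we have $\langle\theta,v\rangle=(g_\beta-f^\star)(X)/(2B)$. Since $|f^\star|\leqslant B$, and $\min\{u,1\}\leqslant2(1-e^{-u})$ for $u\geqslant0$,

$$\big(T_B(g_\beta(X))-f^\star(X)\big)^2\leqslant4B^2\min\{\langle\theta,v\rangle^2,1\}\leqslant8B^2\big(1-e^{-\langle\theta,v\rangle^2}\big).$$

Hence $\|T_B(g_\beta)-f^\star\|^2_{\mathcal P_{\mathcal X}}\leqslant8B^2L(\theta)$. By Lemma 3 and Markov's inequality, with probability at least $1-\delta/3$, every $\theta$ satisfies

$$L(\theta)\leqslant\frac4N\Big(\sum_{n=1}^N\langle\theta,v_n\rangle^2+(P+1)\log4+\log\frac3\delta\Big).$$

Because $(P+1)\log4\leqslant3P$, on this event every $\beta\in\mathbb R^P$ satisfies

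$$\|T_B(g_\beta)-f^\star\|^2_{\mathcal P_{\mathcal X}}\leqslant8\|g_\beta-f^\star\|_N^2+96B^2\,\frac{P+\log(3/\delta)}{N}.\tag{4}$$

Next, condition on $x_1,\dots,x_N$ instead, and apply Theorem 1 at level $2\delta/3$. With probability at least $1-2\delta/3$,

$$\|g_{\widehat\beta}-f^\star\|_N^2\leqslant\frac{10\log(6/\delta)}{P}\|\alpha^\star\|^2\sup_x\|\varphi(x)\|^2+6B_1^2\,\frac{P+\log(3/\delta)}{N}.\tag{5}$$

Integrating the two conditional probabilities shows that (4) and (5) hold together with probability at least $1-\delta$. Taking $\beta=\widehat\beta$ in (4) and inserting (5) proves the theorem. $\blacksquare$
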